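# One-Way Functions Rule Out Polynomial-Time Double Robustness with Three Non-Nested Missingness Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

For data missing at random (MAR), semiparametric theory supplies an estimator that is consistent when either the imputation model or the missingness model is correct. With non-monotone patterns this estimator is widely regarded as intractable, and scalable methods such as imputation-powered inference do without its guarantee. We show that the guarantee itself is out of reach in the worst case, assuming one-way functions secure against polynomial-size circuits. We construct two laws with three incomplete patterns and an inverse-polynomial fraction of complete cases. In the first, the data are MAR and the analyst's imputer is exact. In the second, they are missing completely at random (MCAR) with the analyst's pattern probabilities. The population means differ, yet no polynomial-time method can tell the samples apart, even given the imputer's code. Under the same assumption, a fixed pattern family admits doubly robust estimation in time polynomial in the model size, inverse accuracy and inverse pattern probabilities if and only if no three of its patterns are pairwise non-nested. If the one-way function is injective, the worst-case error of every polynomial-time method on our instances is at least of the order of the *smaller* of the two model errors, whereas the classical estimator's bias scales with their *product*. Hardness requires the complete-case fraction to vanish.

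## 1 Introduction

An analyst with incomplete data can model the missing values or the process that hides them. The estimator of Robins, Rotnitzky and Zhao [2] uses both models and needs only one to be right. When both are slightly wrong, its bias is governed by the product of their errors. This property, double robustness, holds for every family of missingness patterns that includes complete cases [3, 4]. It is also the basis of double machine learning [5].

When the patterns are not nested, the estimator is defined by an operator equation that generally has no closed-form solution [2, 4, 6, 7]. Zhao and Candès [1] cite this obstacle in motivating imputation-powered inference (IPI). Their method is simple and accepts any imputer, at the price of two concessions. Under MCAR, it does not aim for the efficiency bound. Outside MCAR, it replaces the population target by the target among complete cases and relies on a condition called first-moment MCAR, for which they provide a diagnostic.

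The absence of a closed form does not show that these concessions are needed. Some other procedure might achieve double robustness by simulating from a generative imputer, inspecting its code, or training a network to represent the influence function. We prove that, if one-way functions exist, no polynomial-time procedure does so in general. Imputation is not the difficulty in our instances. Every incomplete row has at most four possible completions, and these can be listed with their exact probabilities.

The paper makes three contributions.

1. **Impossibility.** Assuming one-way functions, we construct a MAR law with an exact imputer and an MCAR law with exact pattern probabilities whose samples are computationally indistinguishable. Both have an inverse-polynomial fraction of complete cases. Their means differ by at least an inverse polynomial, and by a constant if the one-way function is injective (Section 4.2).
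2. **The two concessions.** In that MAR law, every polynomial-time diagnostic is powerless, and any polynomial-time estimator that is accurate in the MCAR law returns the complete-case target. With an injective one-way function, complete-case analysis is also asymptotically minimax among polynomial-time estimators under MCAR on these instances, although it can be polynomially far from efficient (Sections 4.3 and 4.4).
3. **Classification.** Assuming one-way functions, three pairwise non-nested patterns are the only obstruction. Every other family has a polynomial-time, exactly doubly robust estimator. Under exponential hardness, we determine the worst-case cost for the hard families at accuracy $\eta^2$, up to a logarithm in the exponent, where $\eta$ is the smallest pattern probability (Section 5).

## 2 Problem set-up

**Data and missingness patterns.** A record $D$ consists of $d$ blocks, each a bit string of fixed length. We identify a pattern $m$ with its set of observed blocks, and $D\circ m$ is the record with the other blocks replaced by `NA`. There are $R$ distinct incomplete patterns $m_1,\dots,m_R$ and the complete pattern $m_0=[d]$. We see $N$ independent copies of $O=D\circ M$, where $D\sim P$ and $\pi_r(D)=\mathbb P(M=m_r\mid D)$.

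The mechanism $\pi$ is MAR if each $\pi_r$ depends only on $D\circ m_r$, and MCAR if each $\pi_r$ is constant. The *width* of the family is the largest number of pairwise non-nested patterns. Monotone missingness has width one.

**Object of inference.** For a known function $h$ with values in $[-1,1]$, the population and complete-case targets are

$$\theta_\star=\mathbb E_P\,h(D),\qquad \tilde\theta_\star=\mathbb E[h(D)\mid M=m_0].$$

These are the two estimands of [1] for squared loss.

**Working models.** An imputer $f$ is a randomized map that fills in missing blocks and keeps the observed ones. It is *exact for* a law $Q$ if $f(D\circ m)$ is a draw from $Q(\cdot\mid D\circ m)$ whenever $m$ is in the family or is empty.

A *working model* consists of $h$, an imputer exact for some law $Q$, and a MAR mechanism $\hat\pi$ with $\hat\pi_r\ge\eta>0$ on all records. For $\varepsilon_1,\varepsilon_2\in[0,1]$, define

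$$\mathcal N(\varepsilon_1,\varepsilon_2)=\Big\{(P,\pi):\ \pi\text{ is MAR},\ \Big|\frac{dP}{dQ}-1\Big|\le\varepsilon_1,\ \Big|\frac{\pi_r}{\hat\pi_r}-1\Big|\le\varepsilon_2\text{ for all }r\Big\},$$

where the conditions are imposed on the support of $Q$.

**Definition 1 (Double robustness).** An estimator is *$\varepsilon$-doubly robust* if $\mathbb P(|\hat\theta-\theta_\star|\le\varepsilon)\ge2/3$ throughout $\mathcal N(1,0)\cup\mathcal N(0,1)$.

This asks little: one model is exactly right and the other has bounded relative error. With unlimited computation it is easy to meet. Write $E_r=\mathbb E_Q[\,\cdot\mid D\circ m_r]$ and set

$$\mathcal A=\sum_{r=0}^R\hat\pi_rE_r,\qquad g=\mathcal A^{-1}h,\qquad V=\mathbb E_Q[hg],\qquad \hat\theta_{\rm DR}=\frac1N\sum_{i=1}^N(E_{r_i}g)(O_i),$$

where $r_i$ indexes the pattern of row $i$. The next statement is a form of the classical theory [2–4], proved in Appendix A.

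**Proposition 1 (Statistical benchmark).** *We have $V\le1/\eta$. Throughout $\mathcal N(\varepsilon_1,\varepsilon_2)$, the estimator $\hat\theta_{\rm DR}$ has absolute bias at most $\varepsilon_1\varepsilon_2\sqrt V$ and variance at most $4V/N$.*

**Model of computation.** The functions $h,f,\hat\pi$ are given as circuits, which may toss coins of rational bias. Their total size is the size of the working model.

Our instances are indexed by an integer $k\to\infty$. A *polynomial-size* estimator or test is a randomized circuit of size $\mathrm{poly}(k)$ that reads the sample and outputs a binary number. It may depend arbitrarily on the instance. This covers every polynomial-time algorithm that is given the working model's code, and also allows unlimited preprocessing with a polynomial-size result. A sequence is *negligible* if it is $k^{-\omega(1)}$.

**Assumption 1 (One-way functions).** There are functions $\varphi=\varphi_k:\{0,1\}^k\to\{0,1\}^{\mathrm{poly}(k)}$ with polynomial-size circuits such that, for uniform $x$, every polynomial-size circuit given $\varphi(x)$ finds a preimage with negligible probability.

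Some statements also require $\varphi$ to be injective. One requires it to be *exponentially hard*: for some $c>0$ and all large $k$, circuits of size $2^{ck}$ find a preimage with probability at most $2^{-ck}$.

## 3 Related Work

**Inference with blackbox imputations.** IPI [1] extends prediction-powered inference [8] to several patterns. Chen et al. [9] treat MAR through a propensity model. Xu et al. [7] approximate $\mathcal A^{-1}$ in closed form under MCAR, and find that estimating a propensity term can contribute at first order in their MAR extension. Corollary 1 shows that, on some instances, first-order error is common to all polynomial-time methods.

**Semiparametric theory.** Sun and Tchetgen Tchetgen [6] restrict the augmentation to a finite-dimensional space. Berrett [10] attains efficiency under smoothness conditions, and Carone et al. [11] approximate influence functions numerically. The lower bounds of Robins and Ritov [12] and of structure-agnostic estimation [13, 14] are statistical. For functionals such as the average treatment effect, the latter show that the product of nuisance errors cannot be improved. We exhibit a problem where that product is statistically attainable and computationally unattainable.

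**Computational lower bounds.** The closest work on missing data is that of Verchand et al. [15]. They establish gaps for statistical-query and related algorithms when Gaussian data are subject to missingness that is not at random. Decatur, Goldreich and Ron [16] derive sample-size gaps in learning from one-way functions. We know of no earlier computational lower bound for double robustness under MAR.

**Linear systems and cryptographic tools.** The closest technical precedent is Andoni, Krauthgamer and Pogrow [17]. They solve well-conditioned diagonally dominant systems locally by random walks and prove query lower bounds for general positive semidefinite systems. Kyng and Zhang [18] show that systems slightly more general than Laplacians are as hard as arbitrary ones.

Our construction borrows several ideas:

- Encoding a sequence of unitary steps in a linear system follows Harrow, Hassidim and Lloyd [19].
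- That a Walsh–Hadamard transform can invert a function is the duality of Maiorana–McFarland functions [20].
- We use the Goldreich–Levin theorem [21], preimage hashing as in [22], and the secret sharing of [23].
- Algorithm 1 is a von Neumann–Ulam method [24].

## 4 Double robustness under three non-nested patterns

In this section $D=(Y,U_1,U_2,U_3)$ and $h(D)=Y$. Pattern $m_r$ reveals only $U_r$, for $r=1,2,3$. The working mechanism is MCAR:

$$\hat\pi=(\eta,p,p,p),\qquad p=(1-\eta)/3,\qquad \mu:=\eta/p.$$

### 4.1 Motivation: two explanations for one dataset

Suppose the complete cases disagree with the imputer's law $Q$. Either they were selected, or $Q$ is wrong. To formalize the two explanations, take $Q$-centered functions $a_r(U_r)$, let $v=a_1+a_2+a_3$, and define

$$
\begin{aligned}
\mathsf{MAR}_t&:\quad D\sim Q, && \pi_0=\eta(1+tv),\quad \pi_r=p(1-\mu t a_r),\\
\mathsf{MCAR}_t&:\quad D\sim(1+tv)Q, && \pi=\hat\pi .
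\end{aligned}\tag{1}
$$

The probabilities in the first line sum to one. Complete cases have the same frequency and law in the two worlds. In pattern $r$, the observed-data densities relative to the $Q$-law of $U_r$ differ by $tp\,\Delta_r$, where

$$\Delta_r=\mathbb E_Q[v\mid U_r]+\mu a_r.\tag{2}$$

If $v\ne0$, these discrepancies cannot all vanish, because

$$\sum_r\mathbb E_Q[a_r\Delta_r]=\mathbb E_Qv^2+\mu\sum_r\mathbb E_Qa_r^2>0.$$

This is why double robustness is statistically possible. To use the discrepancy, however, an analyst must compute something correlated with it. We choose $v$ correlated with $Y$ and make the discrepancies vanish everywhere except on one set. On that set, correlating with them requires inverting $\varphi$.

### 4.2 Two indistinguishable worlds

**Theorem 1 (Indistinguishable worlds).** *Suppose Assumption 1 holds, and let $1/\eta$ be an integer with $k^{13}\le1/\eta\le\mathrm{poly}(k)$. For all large $k$ there are a law $Q$ with $Y\in\{-1,0,1\}$, a polynomial-size imputer exact for $Q$, functions $a_r$, and a number $\gamma\in[1/(2k),1]$ with the following properties. Each value of $U_r$ has at most four completions under $Q$, and for every $t=t_k\in[-1,1]$:*

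1. *$\mathsf{MAR}_t\in\mathcal N(0,|t|)$. In this world $\theta_\star=0$ and $\tilde\theta_\star=\gamma t$.*
2. *$\mathsf{MCAR}_t\in\mathcal N(|t|,0)$. In this world $\theta_\star=\tilde\theta_\star=\gamma t$.*
3. *For every polynomial-size test, the rejection probabilities on samples from the two worlds differ negligibly.*

*Moreover $|a_r|\le5k^6$. If $\varphi$ is injective, then $\gamma\to1$.*

Appendix B gives the construction and proof. The remaining results of this section are proved in Appendix C.

**Corollary 1 (No product of errors).** *In the setting of Theorem 1, let $\varepsilon_1,\varepsilon_2\in(0,1]$, possibly depending on $k$. For every polynomial-size estimator there is a law in $\mathcal N(\varepsilon_1,0)\cup\mathcal N(0,\varepsilon_2)$ under which*

$$\mathbb P\Big(|\hat\theta-\theta_\star|\ge\frac\gamma2\min(\varepsilon_1,\varepsilon_2)\Big)\ge\frac12-o(1).$$

For injective $\varphi$, this is sharp up to a constant factor and sampling error. On $\mathcal N(\varepsilon_1,\varepsilon_2)$, averaging $h$ over draws from $Q$ has bias at most $\varepsilon_1$, and inverse probability weighting has bias at most $\varepsilon_2$. No polynomial-time use of both models improves on the order of the smaller of these bounds.

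For example, take $\varphi$ injective, $\eta=k^{-13}$ and $N=k^C$ with $C$ a large integer. Let $\varepsilon_1=\varepsilon_2=N^{-1/4}$, the benchmark rate in double machine learning. The classical estimator has error $O(N^{-1/2+13/(2C)})$. Every polynomial-size estimator has worst-case error of order at least $N^{-1/4}$.

**A referral mechanism suffices.** For $|t|\le1/(15k^6)$, the mechanism in $\mathsf{MAR}_t$ is sequential in the sense of Robins and Gill [25]. A patient receives one of three tests, chosen uniformly at random. After the result $U_r$ is seen, the patient is referred for a full work-up with probability $\eta(1+3ta_r(U_r))$. At the largest such $t$, the gap $\gamma t$ is still inverse polynomial.

If complete records stated which test came first, the problem would split into three single-pattern problems, each solved by the usual augmented estimator. Omitting that one label makes it intractable.

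### 4.3 Diagnostics and the shifted estimand

First-moment MCAR [1] requires an imputed score to have the same mean in pattern $r$ as in complete cases masked by $m_r$. If this held for every function of the observed blocks, MAR would reduce to MCAR [7, Remark 1]. The conclusion fails when the condition holds, up to negligible error, for every efficiently computable function.

**Corollary 2 (Undetectable selection).** *In the setting of Theorem 1, consider $\mathsf{MAR}_{1/2}$, where the imputer is exact, $\theta_\star=0$ and $\tilde\theta_\star=\gamma/2$.*

1. *For each $r$ and every polynomial-size randomized statistic $T$ with values in $[-1,1]$, the difference*
$$\mathbb E[T(O)\mid M=m_r]-\mathbb E[T(O\circ m_r)\mid M=m_0]$$
*is negligible.*
2. *Every polynomial-size test with level $\alpha$ under MCAR has power at most $\alpha+o(1)$.*
3. *Suppose a polynomial-size estimator is within $\varepsilon$ of the population mean with probability at least $1-\alpha$ under $\mathsf{MCAR}_{1/2}$. Under $\mathsf{MAR}_{1/2}$, it is within $\varepsilon$ of $\tilde\theta_\star$ with probability at least $1-\alpha-o(1)$.*

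Part 1 covers any polynomial-size imputer followed by a bounded polynomial-size score. Part 2 includes diagnostics that train their own imputers in polynomial time. Part 3 shows that the shift to $\tilde\theta_\star$ is not peculiar to IPI: on this instance it is forced on every fast method that tolerates an imperfect imputer under MCAR.

### 4.4 Efficiency under MCAR

**Theorem 2 (No gain from incomplete rows).** *In the setting of Theorem 1, suppose $\varphi$ is injective, $N\le\mathrm{poly}(k)$ and $\eta N\to\infty$. Over the MCAR laws $\mathcal N(1,0)$,*

$$\sup\mathbb E(\hat\theta_{\rm DR}-\theta_\star)^2=O(k^8/N),$$

*whereas every polynomial-size estimator satisfies*

$$\sup\mathbb E(\hat\theta-\theta_\star)^2\ge\frac{1-o(1)}{\eta N}.$$

*The lower bound already holds on $\mathcal N\big((\eta N)^{-1/4},0\big)$.*

The complete-case mean has risk at most $(1+o(1))/(\eta N)$, so it matches the lower bound. For small $\delta>0$, take $N$ a large power of $k$ and $\eta N\asymp N^\delta$. The effective sample size is then of order at least $N^{1-\delta}$ with unlimited computation, and of order $N^\delta$ in polynomial time.

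## 5 Double robustness under general pattern families

### 5.1 A classification

Suppose the width is at most two. By Dilworth's theorem, the incomplete patterns split into at most two chains. We can therefore list all $K=R+1$ patterns as

$$s_1\subset\dots\subset s_{j^*}=m_0\supset\dots\supset s_K.$$

Index $\hat\pi$ in this order. For $0<j<K$, let $c_j$ be the smaller of $s_j$ and $s_{j+1}$.

**Algorithm 1 (Doubly robust estimation for two chains).**

The routine $\mathrm{Walk}(j,x)$ starts with a total of zero and repeats the following steps while $0<j<K$. It then returns the total.

1. Replace $x$ by a fresh draw of $f(x\circ c_j)$.
2. Make one of three moves:
   - With probability $\eta/(2\hat\pi_j(x))$, subtract $h(x)\mathbf 1\{j=j^*\}$ from the total and decrease $j$ by one.
   - With probability $\eta/(2\hat\pi_{j+1}(x))$, add $h(x)\mathbf 1\{j+1=j^*\}$ to the total and increase $j$ by one.
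   - Otherwise, keep $j$.

For each row $O$, with pattern $s_j$, compute

$$\hat b(O)=\frac{\mathrm{Walk}(j,O)-\mathrm{Walk}(j-1,O)+h(O)\mathbf 1\{j=j^*\}}{\hat\pi_j(O)}.$$

Output the average of $\hat b$ over the rows.

**Theorem 3 (Exact double robustness at width two).** *Let the width be at most two and the data be MAR. Algorithm 1 is unbiased for $\theta_\star$ if $\pi=\hat\pi$, whatever the imputer. It is also unbiased if $f$ is exact for $P$, whatever $\pi$. If $f$ is exact for a law $Q$ with $P\le2Q$, the variance is $O(K^4/(\eta^4N))$ and the expected number of imputer calls per row is $O(K^2/\eta)$.*

**Theorem 4 (Classification).** *Suppose Assumption 1 holds, and fix a pattern family. The following are equivalent.*

1. *Some algorithm is $\varepsilon$-doubly robust for every working model and every $\varepsilon\in(0,1)$, with time and sample size polynomial in the model's size, $1/\eta$ and $1/\varepsilon$.*
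2. *The family has width at most two.*

Both theorems are proved in Appendix D. The implication from 2 to 1 does not use Assumption 1.

### 5.2 Dependence on the complete-case fraction

**Theorem 5 (Cost of double robustness).**

1. *For every pattern family and working model, and $\eta,\varepsilon\le1/2$, there is an $\varepsilon$-doubly robust estimator that uses $O(1/(\eta\varepsilon^2))$ rows and $\exp\{O(\eta^{-1/2}\log(1/\varepsilon))\}$ arithmetic operations and calls to $h,f,\hat\pi$. Here only $\hat\pi_0\ge\eta$ is needed.*
2. *Suppose $\varphi$ is exponentially hard, and fix a family of width at least three. There are $c>0$ and working models with $\eta\to0$, of size $\mathrm{poly}(1/\eta)$, on which every $\eta^2$-doubly robust estimator has size at least $\exp(c\eta^{-1/2})$.*

At accuracy $\eta^2$, the two exponents agree up to a factor $\log(1/\eta)$. For a fixed complete-case fraction, part 1 is polynomial in $1/\varepsilon$. Hardness therefore needs $\eta\to0$, meaning that incomplete rows greatly outnumber complete ones. The proof is in Appendix E.

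## 6 Discussion

Under Assumption 1, the boundary of tractable double robustness lies between two and three non-nested patterns. With at most two chains, the operator equation describes a random walk. A third non-nested pattern lets it carry out a Walsh–Hadamard transform, and hence invert a one-way function. An unconditional version of Theorem 4 would separate P from PSPACE, because the Monte Carlo averages in Appendix E can be replaced by expectations computed in polynomial space.

The lower bounds concern constructed instances. They do not imply hardness for Gaussian, smooth or low-dimensional data. The analyst's models have small circuits, while the perturbation $v$ need not have one, as is permitted when the wrong model is otherwise unrestricted. The constant gap and Theorem 2 use injectivity; for a general one-way function we prove only $\gamma\ge1/(2k)$.

A general-purpose fast method for three non-nested patterns must therefore use something more, such as structure in the laws or a record of how patients were referred. Finding broad structural conditions that suffice remains open.

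## A The classical doubly robust estimator

*Proof of Proposition 1.* Since $\hat\pi_r$ depends only on $D\circ m_r$,

$$\mathbb E_Q[g_1\mathcal Ag_2]=\sum_r\mathbb E_Q[\hat\pi_r(E_rg_1)(E_rg_2)]$$

for all $g_1,g_2$. Thus $\mathcal A$ is self-adjoint on $L^2(Q)$. The term $r=0$ and Jensen's inequality place its spectrum in $[\eta,1]$.

With $b_r=E_rg$, we get

$$\sum_r\hat\pi_rb_r=h,\qquad V=\sum_r\mathbb E_Q[\hat\pi_rb_r^2]\le\mathbb E_Q[h^2]/\eta.\tag{3}$$

The bias equals $\mathbb E_P\sum_r(\pi_r-\hat\pi_r)b_r$. Under $Q$, the same expectation is $\mathbb E_Q[g\sum_r(\pi_r-\hat\pi_r)]=0$, because both mechanisms are MAR. Subtracting and applying Cauchy–Schwarz bounds the absolute bias by

$$\varepsilon_1\varepsilon_2\,\mathbb E_Q\sum_r\hat\pi_r|b_r|\le\varepsilon_1\varepsilon_2\sqrt V.$$

Finally, one summand has second moment $\mathbb E_P\sum_r\pi_rb_r^2\le4V$. ∎

Only the bound $V\le1/\eta$ used $|h|\le1$. Among the lower bounds on $\hat\pi$, only $\hat\pi_0\ge\eta$ was used.

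## B Construction of the two worlds

Throughout, $k\ge2$ and $\Lambda=2k^2$. Inner products and matrix products of bit strings are taken modulo two.

### B.1 A hard function with small fibers

We use the Goldreich–Levin theorem [21] in the following form. Given $\delta>0$ and query access to $T:\{0,1\}^k\to\{\pm1\}$, a randomized algorithm runs in time $\mathrm{poly}(k,1/\delta)$. With probability at least $1/2$, it outputs a list containing every $x$ with $|\mathbb E_b[(-1)^{b\cdot x}T(b)]|\ge\delta$, where $b$ is uniform.

**Lemma 1.** *There are a polynomial-size function $F:\{0,1\}^k\to\{0,1\}^k$ and a set $S\subseteq\{0,1\}^k$ of density $\rho\ge(1-1/k)/(k+1)$, with $\rho\ge1-1/k$ if $\varphi$ is injective, such that:*

1. *For each $0\le j\le k$, the map $x\mapsto(F(x)_{\le j},x_{>j})$ is at most $\Lambda$-to-one on $S$.*
2. *Suppose a deterministic $\{\pm1\}$-valued circuit $T$ of size $s$ satisfies*
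$$\big|\mathbb E_{x,b}\big[\mathbf 1_S(x)(-1)^{b\cdot x}T(F(x),b)\big]\big|\ge\delta$$
*for independent uniform $x,b$. Then a circuit of size $\mathrm{poly}(k,s,1/\delta)$ inverts $\varphi$ with probability at least $\delta/(8\Lambda)$.*

*Proof.* The sets

$$S_i=\{x:2^{i-1}<|\varphi^{-1}(\varphi(x))|\le2^i\},\qquad0\le i\le k,$$

partition the cube. Fix a largest one. If $\varphi$ is injective, it is the whole cube. Let $G'$ and $G$ be independent uniform binary matrices with $i$ and $k$ rows, and put $F(x)=G(\varphi(x),G'x)$.

For $x\in S_i$, let $C(x)$ count the pairs $(j,x')$ with $1\le j\le k$, $x'\ne x$, $x'_{>j}=x_{>j}$ and $F(x')_{\le j}=F(x)_{\le j}$. For $x'\neq x$,

$$\mathbb P\big(F(x')_{\le j}=F(x)_{\le j}\big)\le2^{-j}+2^{-i}\mathbf 1\{\varphi(x')=\varphi(x)\}.$$

For each $j$ there are at most $2^j$ candidates $x'$, of which at most $2^i$ share the image $\varphi(x)$. Hence $\mathbb E\,C(x)\le2k$, and $\mathbb P(C(x)\ge\Lambda)\le1/k$.

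We can therefore fix $G,G'$ so that $S=\{x\in S_i:C(x)<\Lambda\}$ has size at least $(1-1/k)|S_i|$. This proves part 1 and the density bounds.

For part 2, let $S'$ consist of the $x\in S$ with $|\mathbb E_b[(-1)^{b\cdot x}T(F(x),b)]|\ge\delta/2$. Its density is at least $\delta/2$.

Given $y=\varphi(x)$, the inverter draws a uniform $y'\in\{0,1\}^i$ and runs the Goldreich–Levin algorithm on $T(G(y,y'),\cdot)$ at threshold $\delta/2$. It returns any listed preimage of $y$.

For each $x'\in S'$, the pair $(y,y')$ equals $(\varphi(x'),G'x')$ with probability at least $2^{i-1-k}2^{-i}=2^{-k-1}$. By part 1 with $j=k$, at most $\Lambda$ elements of $S'$ give the same pair. On each such pair, the inverter succeeds with probability at least $1/2$. Its success probability is therefore at least

$$\frac12\cdot\frac{|S'|}{\Lambda}\,2^{-k-1}\ge\frac\delta{8\Lambda}.\qquad∎$$

Write $z=(u,x)\in\{0,1\}^{2k}$. For a coordinate $c$ of $z$, let $W_c$ be the real matrix that acts on functions of $z$ by applying $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ in that coordinate. These matrices are symmetric, commute, and satisfy $W_c^2=2I$. Define

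$$\psi^{(0)}(u,x)=\mathbf 1_S(x)(-1)^{u\cdot F(x)},\qquad\psi^{(j)}=\tfrac12W_{u_j}W_{x_j}\psi^{(j-1)}.$$

Summing over the first $j$ transformed $u$-coordinates cancels the factor $2^{-j}$ and gives

$$\psi^{(j)}(u,x)=\sum_{\substack{x'\in S:\ x'_{>j}=x_{>j}\\F(x')_{\le j}=u_{\le j}}}(-1)^{x_{\le j}\cdot x'_{\le j}+u_{>j}\cdot F(x')_{>j}}.$$

By Lemma 1, $|\psi^{(j)}|\le\Lambda$. Taking $j=k$ shows that, for every $T$ and uniform $z$,

$$\mathbb E_z[\psi^{(k)}(z)T(z)]=\mathbb E_{x,b}\big[\mathbf 1_S(x)(-1)^{b\cdot x}T(F(x),b)\big].\tag{4}$$

### B.2 The working law and its imputer

The construction has two parameters, an even integer $L_0\ge2$ and an integer $1\le w\le\Lambda$. Set

$$L=L_0+2k,\qquad q_\ell=\begin{cases}1,&1\le\ell\le L_0,\\w,&L_0<\ell\le L,\end{cases}\qquad Z=\sum_\ell q_\ell=L_0+2kw.$$

For $1\le\ell\le L$, define matrices $A_\ell,B_\ell$ and a number $\nu_\ell$ as follows.

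| $\ell$ | $A_\ell$ | $B_\ell$ | $\nu_\ell$ |
|---|---|---|---|
| even | $I$ | $I$ | 1 |
| odd, less than $L_0$ | $W_{u_1}$ | $W_{u_1}$ | 2 |
| $L_0+2j-1$, for $1\le j\le k$ | $W_{u_j}$ | $W_{x_j}$ | 2 |

Both matrices are symmetric, have $\nu_\ell$ nonzero entries in each row, and square to $\nu_\ell I$.

Let $\psi_\ell=\psi^{(0)}$ for $\ell\le L_0$, and $\psi_\ell=\psi^{(\lfloor(\ell-L_0)/2\rfloor)}$ for $\ell>L_0$. Then $\psi_L=\psi^{(k)}$, and $A_\ell\psi_\ell=B_\ell\psi_{\ell+1}$ for $\ell<L$. The functions $\chi_\ell=A_\ell\psi_\ell/\nu_\ell$ therefore satisfy

$$A_\ell\chi_\ell=\psi_\ell,\qquad B_\ell\chi_\ell=\psi_{\ell+1}\ \ (\ell<L),\qquad|\chi_\ell|\le\Lambda.\tag{5}$$

**Cells and nodes.** Form a signed bipartite graph with *cells* $(\ell,z)$ and *nodes* $[\ell,e]$, where $1\le\ell\le L$ and $z,e\in\{0,1\}^{2k}$. Join cell $(\ell,z)$

- to node $[\ell,e]$ with sign $A_\ell(e,z)$, and
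- if $\ell>1$, to node $[\ell-1,e]$ with sign $-B_{\ell-1}(e,z)$,

whenever the entry is nonzero. Each node meets at most four cells.

Give node $[\ell,e]$ color 3 if $\ell$ is even. If $\ell$ is odd, give it color 1 or 2 according to the parity of the number of ones in $e$. The two nonzero entries in a column of $W_c$ lie in rows of opposite parity. So each cell meets exactly one node of each color, except that cells with $\ell=1$ meet no node of color 3.

**The law $Q$.** Independently draw $\ell$ with probability $q_\ell/Z$, a uniform $z=(u,x)$, and a uniform sign $\sigma$. Set

$$Y=\sigma(-1)^{u\cdot F(x)}\mathbf 1\{\ell\le L_0\}.$$

Let $U_r$ consist of the node of color $r$ adjacent to $(\ell,z)$, together with $\sigma$ times the sign of the joining edge. When $\ell=1$, set $U_3=([0,z],0)$ instead.

Given $U_r=([\ell,e],\tau)$ with $\ell\ge1$, the possible cells are the neighbors of $[\ell,e]$. Their probabilities are proportional to their weights $q$, and each determines $\sigma$. Given $U_3=([0,z],0)$, the cell is $(1,z)$ and $\sigma$ is uniform.

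This describes an exact imputer, of polynomial size whenever $L_0\le\mathrm{poly}(k)$. Neither $Q$ nor the imputer uses the set $S$.

### B.3 The perturbation

**Lemma 2.** *Suppose $2\mu LZ\le1$. There are centered functions $a_r(U_r)$, with sum $v$, such that:*

1. *$|v|\le1$, $|a_r|\le Lw$ and $\mu|a_r|\le1$.*
2. *$\gamma:=\mathbb E_Q[Yv]\ge\rho\,(L_0/Z)\,(w/\Lambda)\,e^{-2\mu LZ}$.*
3. *The discrepancies (2) vanish, except that $\Delta_3([L,e],\tau)=\kappa\,\tau\,\psi^{(k)}(e)$ for a constant $0<\kappa\le1$.*

*Proof.* Put $\alpha_0=0$. Starting from $J_1>0$, define

$$\alpha_\ell=\alpha_{\ell-1}+\frac{J_\ell}{q_\ell}\quad(\ell\le L),\qquad J_{\ell+1}=J_\ell+\mu(q_\ell+q_{\ell+1})\alpha_\ell\quad(\ell<L).\tag{6}$$

The $J_\ell$ are positive and increasing, so $\alpha_\ell\le LJ_\ell$. Substituting this in (6) gives $J_L\le J_1e^{2\mu LZ}$. The recursion is linear, so we may scale $J_1$ to make $J_L=w/\Lambda$.

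Define $a_r([\ell,e],\tau)=\tau\alpha_\ell\chi_\ell(e)$, with value zero when $\ell=0$. These functions are odd in $\sigma$, hence centered. By (5), their sum at $(\ell,z,\sigma)$ is

$$v=\sigma\big[\alpha_\ell(A_\ell\chi_\ell)(z)-\alpha_{\ell-1}(B_{\ell-1}\chi_{\ell-1})(z)\big]=\sigma\,\frac{J_\ell}{q_\ell}\,\psi_\ell(z),\tag{7}$$

where the second term in brackets is absent for $\ell=1$.

*Part 1.* For $\ell\le L_0$, we have $|v|\le J_L\le1$. For $\ell>L_0$, we have $|v|\le J_L\Lambda/w=1$. Also $|a_r|\le LJ_L\Lambda=Lw$, and $\mu Lw\le\mu LZ\le1/2$.

*Part 2.* By (7), $Yv=J_\ell\mathbf 1_S(x)\mathbf 1\{\ell\le L_0\}$. Thus $\gamma=(\rho/Z)\sum_{\ell\le L_0}J_\ell$, and each $J_\ell$ is at least $(w/\Lambda)e^{-2\mu LZ}$.

*Part 3.* For $1\le\ell<L$, the conditional law in Section B.2 and equation (7) give

$$
\begin{aligned}
\mathbb E_Q\big[v\mid U_r=([\ell,e],\tau)\big]
&=\tau\,\frac{J_\ell(A_\ell\psi_\ell)(e)-J_{\ell+1}(B_\ell\psi_{\ell+1})(e)}{\nu_\ell(q_\ell+q_{\ell+1})}\\
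&=\tau\chi_\ell(e)\,\frac{J_\ell-J_{\ell+1}}{q_\ell+q_{\ell+1}}.
\end{aligned}
$$

By (6) this is $-\mu a_r$, so $\Delta_r=0$. At $U_3=([0,z],0)$, both terms of (2) vanish.

The node $[L,e]$ has color 3 and meets only the cell $(L,e)$. There,

$$\Delta_3=(J_L/w+\mu\alpha_L)\,\tau\,\psi^{(k)}(e),$$

and the coefficient is at most $(1+\mu Lw)/\Lambda\le1$. ∎

**Lemma 3.** *Use the functions of Lemma 2 in (1), with $|t|\le1$. Suppose a test of size $s$ on $N\le s$ rows has rejection probabilities differing by at least $\delta$ in the two worlds. Then a circuit of size $\mathrm{poly}(k,s,1/\delta)$ inverts $\varphi$ with probability at least $\delta/(8\Lambda N)$.*

*Proof.* Switch the rows from one world to the other, one at a time. Some switch changes the rejection probability by at least $\delta/N$. By averaging, we can fix the other rows and all coins while keeping this difference. We obtain a deterministic one-row test $T$, which we recode to take values $\pm1$.

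By (2) and Lemma 2, the two laws of one row differ only in pattern 3, at values $([L,e],\tau)$. Each such value has $Q$-probability $(w/Z)2^{-2k-1}$. Write $T_\tau(e)$ for the output of $T$ there. The expectations of $T$ then differ by

$$tp\kappa\,\frac wZ\;\mathbb E_e\Big[\psi^{(k)}(e)\,\frac{T_+(e)-T_-(e)}2\Big].$$

The prefactor has absolute value at most one. So $|\mathbb E_e[\psi^{(k)}(e)T_\tau(e)]|\ge\delta/N$ for some sign $\tau$. Equation (4) and Lemma 1 finish the proof. ∎

### B.4 Proof of Theorem 1

Take $w=\Lambda=2k^2$ and $L_0=2k^4$. Since $\mu\le4\eta\le4k^{-13}$, we have $2\mu LZ=O(k^{-5})$ and $L_0/Z\to1$.

Lemma 2 gives $\gamma\ge(1-o(1))\rho$, and $\gamma\le1$ because $|Yv|\le1$. The claims about $\gamma$ follow from the density bounds in Lemma 1. For large $k$, also $|a_r|\le Lw\le5k^6$.

Part 1 of Lemma 2 shows that (1) defines valid laws in the stated neighborhoods. Since $Y$ is odd in $\sigma$, we have $\mathbb E_QY=0$. In both worlds the complete cases have law $(1+tv)Q$, under which $Y$ has mean $\gamma t$. This proves parts 1 and 2.

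Suppose a polynomial-size test had inverse-polynomial advantage for infinitely many $k$. Lemma 3 would give a polynomial-size inverter with inverse-polynomial success for those $k$, contrary to Assumption 1. This proves part 3. ∎

## C Consequences for estimation and diagnostics

### C.1 Proofs of Corollaries 1 and 2

For Corollary 1, take $t=\min(\varepsilon_1,\varepsilon_2)$. The event $\{\hat\theta\ge\gamma t/2\}$ is decided by a polynomial-size test, since the threshold can be rounded up to the precision of $\hat\theta$.

On this event, the error in $\mathsf{MAR}_t$ is at least $\gamma t/2$. On its complement, the error in $\mathsf{MCAR}_t$ is at least $\gamma t/2$. By Theorem 1, the two error probabilities sum to at least $1-o(1)$.

For part 1 of Corollary 2, the displayed difference is zero under $\mathsf{MCAR}_{1/2}$. Its second term is the same in both worlds. Since $a_r$ is centered, its first term is $\mathbb E[T(O)\mathbf 1\{M=m_r\}]/p$ in both worlds. Apply Theorem 1 to the test that rejects with probability $(1+T(O)\mathbf 1\{M=m_r\})/2$.

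Part 2 is immediate from Theorem 1. For part 3, apply that theorem to the event $\{|\hat\theta-\gamma/2|\le\varepsilon\}$. ∎

### C.2 Proof of Theorem 2

**Upper bound.** Write $Y=\sigma y_\ell(z)$, and let $\|\cdot\|$ be the $L^2$ norm for the uniform law on $\{0,1\}^{2k}$. Define vectors $\xi_\ell$ by

$$A_1\xi_1=y_1,\qquad A_\ell\xi_\ell=B_{\ell-1}\xi_{\ell-1}+y_\ell\quad(1<\ell\le L),$$

and put $\xi_0=0$. Both $A_\ell$ and $B_\ell$ multiply norms by $\sqrt{\nu_\ell}$, so induction gives $\sqrt{\nu_\ell}\,\|\xi_\ell\|\le\ell$.

Set $\xi([\ell,e],\tau)=\tau\xi_\ell(e)$. As in (7), $Y=\sum_{r=1}^3\xi(U_r)$. Conditionally on $\ell$,

$$\sum_r\mathbb E_Q[\xi(U_r)^2\mid\ell]=\nu_\ell\|\xi_\ell\|^2+\nu_{\ell-1}\|\xi_{\ell-1}\|^2\le2L^2,$$

with the second term absent for $\ell=1$. Cauchy–Schwarz and (3) now give

$$V=\sum_{r=1}^3\mathbb E_Q[\xi(U_r)\,E_rg]\le(2L^2/p)^{1/2}V^{1/2}.$$

Hence $V\le8L^2=O(k^8)$, and Proposition 1 applies.

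**Lower bound.** Clip $\hat\theta$ to $[-1,1]$, which cannot increase its risk, and put $t_0=(\eta N)^{-1/4}$. For $|t|\le t_0$, one row from $\mathsf{MAR}_t$ has Fisher information

$$\eta\,\mathbb E_Q\frac{v^2}{1+tv}+\frac{\eta^2}p\sum_{r=1}^3\mathbb E_Q\frac{a_r^2}{1-\mu ta_r}\le\frac{\eta+O(\eta^2k^{12})}{1-t_0}=\eta(1+o(1)).$$

We use the van Trees inequality [26] with the cosine-squared prior. For a smooth family on $[-t_0,t_0]$ with information at most $I$ per row, it gives

$$\sup_t\mathbb E_t(\hat\theta-\gamma t)^2\ge\frac{\gamma^2}{NI+10/t_0^2}.$$

Our family has a finite sample space and positive probabilities affine in $t$, so the inequality applies. Since $\gamma\to1$, some $|t|\le t_0$ satisfies

$$\mathbb E_{\mathsf{MAR}_t}(\hat\theta-\gamma t)^2\ge\frac{1-o(1)}{\eta N}.$$

This expectation equals $\int_0^4\mathbb P((\hat\theta-\gamma t)^2>y)\,dy$. The events in the integral are decided by circuits with a common polynomial size bound. Theorem 1, applied to the worst $y$ for each $k$, shows that the expectation changes negligibly under $\mathsf{MCAR}_t$.

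In that world $\theta_\star=\gamma t$. A negligible quantity is $o(1/(\eta N))$, which completes the proof. ∎

## D General pattern families

### D.1 Proof of Theorem 3

Each step moves left with probability at least $\eta/2$. From any state, the walk therefore stops within $K$ steps with probability at least $(\eta/2)^K$. Its duration and its total have finite moments of all orders.

**Unbiasedness.** Let $\Phi_j(x)=\mathbb E\,\mathrm{Walk}(j,x)$. Then $\Phi_0=\Phi_K=0$, and the other $\Phi_j$ depend only on $x\circ c_j$. The conditional mean of $\hat b$ in pattern $s_j$ is

$$b_j=\frac{\Phi_j-\Phi_{j-1}+h\mathbf 1\{j=j^*\}}{\hat\pi_j},$$

a function of $x\circ s_j$. Telescoping gives $\sum_j\hat\pi_jb_j=h$. This proves unbiasedness when $\pi=\hat\pi$.

Next condition on the first step. The imputed record $x'=f(x\circ c_j)$ satisfies $\Phi_j(x')=\Phi_j(x)$, so the first-step equation reduces to

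$$\frac\eta2\,\mathbb E[b_{j+1}(x')-b_j(x')]=0.$$

If $f$ is exact for $P$, this says that $\mathbb E_P[b_{j+1}-b_j\mid D\circ c_j]=0$. The tower property along each chain yields $b_j=\mathbb E_P[b_{j^*}\mid D\circ s_j]$ for every $j$.

Hence $\mathbb E_P\sum_j\pi_jb_j=\mathbb E_Pb_{j^*}$ for every MAR mechanism $\pi$. Taking $\pi=\hat\pi$ identifies this common value as $\theta_\star$.

**Cost and variance.** Let $f$ be exact for $Q$. Give the state $(j,o)$, for $0<j<K$, the weight $Q(D\circ c_j=o)$. Let $\mathcal T$ be the transition operator of the walk, killed at $0$ and $K$. For functions $H,H'$ of the state, extended by zero at both ends,

$$\langle H,(I-\mathcal T)H'\rangle=\frac\eta2\sum_{j=1}^K\mathbb E_Q\frac{(H_j-H_{j-1})(H'_j-H'_{j-1})}{\hat\pi_j}.$$

Thus $\mathcal T$ is self-adjoint. Since $\sum_j\hat\pi_j=1$, Cauchy–Schwarz gives, pointwise,

$$\sum_j\frac{(H_j-H_{j-1})^2}{\hat\pi_j}\ge\Big(\sum_j|H_j-H_{j-1}|\Big)^2\ge4\max_jH_j^2\ge\frac4K\sum_jH_j^2.$$

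The largest eigenvalue of $\mathcal T$ is therefore at most $1-2\eta/K$. Because $\mathcal T$ has nonnegative entries, this also bounds its norm.

A walk started at $j$ with $x\sim Q$ thus lasts more than $n$ steps with probability at most $\sqrt K e^{-2\eta n/K}$. Its duration has second moment $O(K^3/\eta^2)$.

Use $\pi_jP\le2Q$ and sum over $j$. The total number of steps $\zeta$ spent on one row satisfies $\mathbb E\zeta^2=O(K^4/\eta^2)$. Since $|\hat b|\le(\zeta+1)/\eta$, both bounds follow. ∎

### D.2 Proof of Theorem 4

**Width at most two.** By Theorem 3 and Chebyshev's inequality, $O(K^4/(\eta^4\varepsilon^2))$ rows give failure probability at most $1/6$. Stop the algorithm at six times the bound on its expected number of calls. By Markov's inequality, this adds at most $1/6$.

**Width at least three.** Relabel so that $m_1,m_2,m_3$ are pairwise non-nested. Say that a pattern has

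- type $0$ if it contains at least two of them,
- type $r\in\{1,2,3\}$ if it contains only $m_r$, and
- type $*$ if it contains none.

The complete pattern has type $0$.

Start from a record $(Y,U_1,U_2,U_3)$ of Appendix B. Assign the secret $U_r$ to $m_r$, and assign the whole record as a secret to each pattern of type $0$. Split each secret independently into one share per block of its pattern, uniformly subject to the shares having that secret as their bitwise sum. A block of the new record consists of all the shares it receives.

Any proper subset of a secret's shares is uniform and independent of the original record. Also, a pattern that contains a pattern of type $0$ is itself of type $0$. Consequently, apart from independent noise, type $0$ reveals the original record, type $r$ reveals exactly $U_r$, and type $*$ reveals nothing.

Let $h$ decode $Y$. To impute exactly, decode the available secrets, impute the original record, and draw the missing shares uniformly subject to their sums.

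For each mechanism in (1), divide $\pi_r$ equally among the patterns of type $r$, for $r=0,1,2,3$. If there are patterns of type $*$, first halve these probabilities and divide the remaining half equally among those patterns. The resulting mechanisms are MAR and MCAR, respectively. The targets and the bounds on relative errors are unchanged. Every working probability is at least $\eta/(2R+2)$.

A new observed row is obtained from an original one by a polynomial-size randomization that is the same in both worlds. Indistinguishability is therefore preserved.

Now take $\eta=k^{-13}$, $t=1/2$ and $\varepsilon=1/(10k)<\gamma/4$. An algorithm satisfying statement 1 would be a polynomial-size estimator. By the proof of Corollary 1, it errs by more than $\varepsilon$ with probability at least $1/2-o(1)$ in one of the two worlds, a contradiction. ∎

## E Proof of Theorem 5

**Part 1.** Let $n=\lceil\eta^{-1/2}\log(8/\varepsilon)\rceil$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define

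$$\omega(x)=\frac{T_n\big((1+\eta-2x)/(1-\eta)\big)}{T_n\big((1+\eta)/(1-\eta)\big)}=1-x\sum_{j<n}\beta_jx^j.$$

On $[\eta,1]$, we have $|\omega|\le2e^{-2n\sqrt\eta}\le\varepsilon/4$. The absolute coefficients of $T_n$ sum to at most $3^n$, those of its affine argument sum to at most $7$, and the denominator is at least one. Hence $\sum_j|\beta_j|\le21^n$.

Put $g'=\sum_j\beta_j\mathcal A^jh$ and $h'=\mathcal Ag'=h-\omega(\mathcal A)h$. Then $\|h'-h\|_{L^2(Q)}\le\varepsilon/4$. Whenever $P\le2Q$, it follows that $|\mathbb E_Ph'-\theta_\star|\le\varepsilon/2$.

The operator $\mathcal A$ is the transition operator of the chain that draws a pattern from $\hat\pi(D)$, masks $D$, and imputes. From a row $O$ of pattern $r$, start this chain at $D_0=f(O)$ and form $\sum_{j<n}\beta_jh(D_j)$. This variable has conditional mean $(E_rg')(O)$ and absolute value at most $21^n$. Averaging $21^{2n}$ independent runs makes its conditional variance at most one.

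Average the results over rows, and apply Appendix A to $h'$. On $\mathcal N(1,0)\cup\mathcal N(0,1)$, the estimator is unbiased for $\mathbb E_Ph'$ and has variance at most $(1+16/\eta)/N$. Chebyshev's inequality gives the stated sample size. The total number of operations and calls is $\exp(O(n))$.

**Part 2.** In Appendix B, take $w=1$, $L_0=2k$ and $\eta=1/(128k^2)$. Then $L=Z=4k$ and $2\mu LZ\le1$. For large $k$, Lemmas 1 and 2 give $\gamma\ge1/(12k^3)>4\eta^2$.

Thresholding an $\eta^2$-doubly robust estimator at $\gamma/4$ distinguishes $\mathsf{MAR}_{1/2}$ from $\mathsf{MCAR}_{1/2}$ with advantage at least $1/3$. If the estimator has size $s$, Lemma 3 gives an inverter of size $\mathrm{poly}(k,s)$ with success probability $1/\mathrm{poly}(k,s)$.

Exponential hardness therefore forces $s\ge2^{c'k}$ for some $c'>0$, and $k$ is proportional to $\eta^{-1/2}$. The embedding of Appendix D.2 extends the bound to every family of width at least three, changing $\eta$ only by a constant factor. ∎
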